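\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\av}[1]{\bar{\mathbf{#1}}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Momentum Tracking with Biased Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum tracking allows a network of agents to minimize a nonconvex objective from heterogeneous data. Xu, Liao, Fan, You, and Dian recently bounded the convergence rate of such a method, Biased-DMT, when the gradient oracles are biased. Their proof combines seven lemmas through a five-term Lyapunov function. We derive their theorem from one elementary inequality for stable linear recursions, without a Lyapunov function. Two observations shorten the argument. First, disagreement among the agents can be counted as additional gradient bias. Second, momentum never increases the mean-square increment of its input, so it drops out of the network analysis and the local momentum errors need not be estimated. The resulting bound holds for a wider range of parameters and implies the original bound term by term.
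\end{abstract}

\section{Introduction}
In decentralized stochastic optimization, $n$ agents exchange messages with their neighbors in order to solve
\begin{equation}\label{eq:problem}
\min_{\mb x\in\mathbb R^d}F(\mb x):=\frac1n\sum_{i=1}^n f_i(\mb x).
\end{equation}
Agent $i$ sees only noisy gradients of its own smooth, possibly nonconvex function $f_i$. These gradients may also be biased, for example by compression or by finite-difference estimation.

Xu et al.~\cite{xu} proposed Biased-DMT for this setting. Their main result \cite[Thm.~1]{xu} bounds the average squared gradient norm by terms that can be tuned to $\mathcal O(1/\sqrt{nT})$, plus an error floor $\mathcal O(M_f\zeta^2+\sigma_f^2)$. Here $M_f$ and $\sigma_f^2$ measure relative and absolute bias, and $\zeta^2$ measures heterogeneity. The floor does not grow as the network becomes sparser.

The proof in \cite{xu} follows four errors: consensus, tracking, average momentum, and local momentum. It also estimates the one-step changes of the models and of the momenta. These six quantities feed into one another, and the weights of a Lyapunov function must be chosen to balance them. We show that most of this coupling can be avoided. The contributions are as follows.
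\begin{itemize}
\item \textbf{A Single Coupling Quantity.} We compare each oracle with the true gradient at the \emph{average} model. Oracle bias and disagreement then merge into one effective bias, and the proof reduces to bounding its mean square.
\item \textbf{A Network Bound without Momentum.} The increments of the momentum are a moving average of the increments of the sampled gradients. The consensus error therefore obeys the same bound as in plain gradient tracking. This removes the need for the estimates of momentum change, local momentum error, and parameter difference in \cite[Lemmas 1, 5, 6]{xu}.
\item \textbf{The Full Theorem under Weaker Conditions.} We recover \cite[Thm.~1]{xu} with its constants. The same proof allows any momentum parameter in $(0,1]$, larger step sizes, and $M_f\le1/32$ in place of $M_f\le1/256$.
\end{itemize}

\section{Related Work}

\subsection{Analyses of Gradient and Momentum Tracking}
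Momentum tracking with unbiased gradients is studied in \cite{takezawa,huang,islamov}. The analyses closest to \cite{xu} are those of DSMT \cite{huang} and MoTEF \cite{islamov}, which also treat accelerated and compressed communication, respectively. Both use a Lyapunov function that contains the local momentum error.

Our tools have precedents. Bounding whole sequences and then closing a feedback loop is the small-gain approach used for gradient tracking by Nedi\'c, Olshevsky, and Shi \cite{nedic}. Error bounds summed over time appear in the nonconvex analysis of \cite{xin}, and \cite{acs} treats disagreement as the output of a linear filter. Gradients at the average model serve as reference points in \cite{alghunaim,huang}. Hu et al.~\cite[App.~D]{hu} move a time difference inside the momentum average for an auxiliary sequence of exact gradients. We apply that step to the actual momentum, including its noise and bias, which is what eliminates the local momentum error.

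\subsection{Momentum and Biased Gradients}
SGD under relative and absolute bias is analyzed in \cite{ajalloeian}, and server-based momentum methods with biased gradients in \cite{beik}. Our Lemma~\ref{lem:descent} is the standard argument for centralized momentum SGD. It combines the descent inequality of \cite{page} with the momentum error recursion of \cite{cutkosky}, as is done in \cite{fatkhullin,beik,xu}. All steps are proved below, and no result of these papers is assumed.

\subsection{Summary of Theoretical Comparisons}
Table~\ref{tab:comparison} compares our proof with that of \cite{xu}, the only earlier proof of the theorem known to us.

\begin{table}[htbp]
\centering
\caption{Two analyses of Biased-DMT.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lcc}
\toprule
 & Xu et al.~\cite{xu} & This paper\\
\midrule
Lemmas & 7 & 3\\
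Lyapunov weights to choose & 4 & none\\
Local momentum error & estimated & not needed\\
Change of local models & estimated & not needed\\
\midrule
Largest $M_f$ & $1/256$ & $1/32$\\
Largest momentum parameter $\lambda$ & $\rho/(4\sqrt n)$ & $1$\\
Largest $\eta L$ & $\min\{\frac{\rho\lambda}{8},\frac{\lambda}{16(1+M_f)}\}$ & $\min\{\frac{\rho^2}{8},\frac\lambda4\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notations}
Let $\mb 1\in\mathbb R^n$ be the all-ones vector and $\mb J=\frac1n\mb 1\mb 1^\top$. A matrix $\mb Z\in\mathbb R^{d\times n}$ has columns $\mb z_i$, average $\av z=\frac1n\mb Z\mb 1$, and disagreement $\mb Z_\perp=\mb Z(\mb I-\mb J)$. The increments of a sequence are $\delta\mb Z^t=\mb Z^t-\mb Z^{t-1}$ for $t\ge1$, with $\delta\mb Z^0=\mb 0$.

Fix a horizon $T\ge1$. For a sequence of random $d\times k$ matrices, where $k=n$ or $k=1$, define the \emph{mean square}
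\begin{equation}
\cS(\mb Z):=\frac1{kT}\sum_{t=0}^{T-1}\E\|\mb Z^t\|_F^2 .
\end{equation}
Delaying a sequence by one step, with a zero inserted at $t=0$, does not increase $\cS$. We also use the elementary relations
\begin{gather*}
\cS(\mb Z)=\cS(\av z)+\cS(\mb Z_\perp),\qquad \cS(\delta\mb Z)\le4\cS(\mb Z),\\
\cS(\mb Z+\mb Z')\le2\cS(\mb Z)+2\cS(\mb Z').
\end{gather*}

\subsection{The Biased-DMT Algorithm}
The columns of $\mb X^t,\mb M^t,\mb V^t\in\mathbb R^{d\times n}$ are the agents' models, momenta, and trackers. Column $\mb g_i^t$ of $\mb G^t$ is the gradient sampled by agent $i$ at $\mb x_i^t$. Given a mixing matrix $\mb W$, a step size $\eta>0$, and $\lambda\in(0,1]$, the algorithm of \cite{xu} is
\begin{subequations}\label{eq:alg}
\begin{align}
\mb X^{t+1}&=\mb X^t\mb W-\eta\mb V^t,\label{eq:X}\\
\mb M^{t+1}&=(1-\lambda)\mb M^t+\lambda\mb G^{t+1},\label{eq:M}\\
\mb V^{t+1}&=\mb V^t\mb W+\mb M^{t+1}-\mb M^t.\label{eq:V}
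\end{align}
\end{subequations}
All agents start at a given point $\av x^0$, and $\mb V^0=\mb M^0=\mb G^0$.

\subsection{Assumptions}
\begin{assumption}[Objective]\label{as:f}
Every $\nabla f_i$ is $L$-Lipschitz, and $F^*:=\inf F>-\infty$.
\end{assumption}

\begin{assumption}[Network]\label{as:W}
We have $\mb W\mb 1=\mb 1$, $\mb 1^\top\mb W=\mb 1^\top$, and $\|\mb W-\mb J\|_2\le1-\rho$ with $\rho\in(0,1]$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:g}
Let $\mathcal F_t$ be generated by $\mb G^0,\dots,\mb G^{t-1}$. Given $\mathcal F_t$, the samples $\mb g_1^t,\dots,\mb g_n^t$ are independent, and their conditional means $\boldsymbol\mu_i^t$ satisfy
\begin{align*}
\E\big[\|\mb g_i^t-\boldsymbol\mu_i^t\|^2\mid\mathcal F_t\big]&\le\sigma^2,\\
\|\boldsymbol\mu_i^t-\nabla f_i(\mb x_i^t)\|^2&\le M_f\|\nabla f_i(\mb x_i^t)\|^2+\sigma_f^2 .
\end{align*}
\end{assumption}

As in \cite{xu}, $\zeta^2$ is a bound on $\frac1n\sum_i\|\nabla f_i(\mb x)-\nabla F(\mb x)\|^2$ valid for all $\mb x$. If $M_f=0$, no such bound is needed and $M_f\zeta^2$ is read as zero.

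\begin{remark}
This is the setting of \cite{xu}, with two of its conventions made explicit. There $\rho$ is introduced as the spectral gap of $\mb W$ and is used through $\|\mb W-\mb J\|_2=1-\rho$ \cite[Remark~1, Apps.~B, C]{xu}. This identity is automatic for symmetric $\mb W$ but not in general, so we state the norm bound directly. Independence across agents is invoked in \cite[App.~D]{xu}.
\end{remark}

The assumptions give $\E\|\mb g_i^t\|^2\le C(1+\E\|\mb x_i^t\|^2)$ for some constant $C$. By induction all iterates are square integrable, so every mean square below is finite.

\section{Convergence Analysis}
We bound the consensus error and the progress of the average model separately, and then join the two bounds. Both parts use the splitting $\mb G^t=\mb H^t+\mb B^t+\mb N^t$, with columns
\begin{equation}\label{eq:split}
\mb h_i^t=\nabla f_i(\av x^t),\quad
\mb b_i^t=\boldsymbol\mu_i^t-\mb h_i^t,\quad
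\bxi_i^t=\mb g_i^t-\boldsymbol\mu_i^t .
\end{equation}
We call $\mb B$ the \emph{effective bias}. Since $\av h^t=\nabla F(\av x^t)$, the quantity to be bounded is $\cS(\av h)$.

The matrices $\mb X^t$, $\mb H^t$, $\mb B^t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the noises $\bxi_i^t$ are centered and independent. Hence
\begin{equation}\label{eq:noise}
\cS(\mb B+\mb N)\le\cS(\mb B)+\sigma^2,\qquad \cS(\bar{\bxi})\le\sigma^2/n .
\end{equation}
Averaging \eqref{eq:V} and using $\mb V^0=\mb M^0$ gives $\av v^t=\av m^t$. Then \eqref{eq:X} and smoothness give
\begin{equation}\label{eq:drift}
\av x^{t+1}=\av x^t-\eta\av m^t,\qquad \cS(\delta\mb H)\le\eta^2L^2\cS(\av m).
\end{equation}
The initial errors are the same as in \cite{xu}:
\begin{align*}
\Delta&=F(\av x^0)-F^*,& \hat G^0&=n^2\,\E\|\av m^0-\av h^0\|^2,\\
\Xi_v^0&=\E\|\mb V_\perp^0\|_F^2,& \mathcal G^0&=\E\|\mb M^0-\mb H^0\|_F^2 .
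\end{align*}

\subsection{Auxiliary Lemmas}
One inequality handles all the linear recursions in the proof.

\begin{lemma}[Stable Recursion]\label{lem:filter}
Let $a\in(0,1]$ and let $\mb A\in\mathbb R^{k\times k}$ satisfy $\|\mb A\|_2\le1-a$. Suppose that square-integrable random $d\times k$ matrices satisfy, for $t\ge1$,
\[
\mb Z^t=\mb Z^{t-1}\mb A+\mb U^t+\mb R^t,\qquad \E[\mb R^t\mid\mb Z^{t-1},\mb U^t]=\mb 0 .
\]
Then
\begin{equation}
\cS(\mb Z)\le\frac{\E\|\mb Z^0\|_F^2}{akT}+\frac{\cS(\mb U)}{a^2}+\frac{\cS(\mb R)}{a}.
\end{equation}
\end{lemma}
\noindent\textit{Proof:} See Appendix A.

The next bound does not involve $\lambda$, and its proof does not use how the gradients were sampled.

\begin{lemma}[Consensus Error]\label{lem:consensus}
Under Assumption~\ref{as:W},
\begin{equation}
\cS(\mb X_\perp)\le\frac{\eta^2}{\rho^4}\left(\frac{\rho\,\Xi_v^0}{nT}+\cS(\delta\mb G)\right).
\end{equation}
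\end{lemma}
\noindent\textit{Proof:} See Appendix B.

\subsection{Main Convergence Results}
The average model runs centralized momentum SGD with bias $\av b$. The network affects it only through this bias.

\begin{lemma}[Descent of the Average]\label{lem:descent}
Under Assumptions \ref{as:f}--\ref{as:g}, if $\eta L\le\lambda/4$, then
\begin{equation}\label{eq:descent}
\cS(\av h)+\tfrac12\cS(\av m)\le\frac{2\Delta}{\eta T}+\frac{\hat G^0}{\lambda n^2T}+\frac{\lambda\sigma^2}{n}+2\cS(\mb B).
\end{equation}
\end{lemma}
\noindent\textit{Proof:} See Appendix C.

Bounding $\cS(\mb B)$ by Lemma~\ref{lem:consensus} yields the main result. Part (ii) is Theorem~1 of \cite{xu}.

\begin{theorem}[Convergence Bound]\label{thm:main}
Let Assumptions \ref{as:f}--\ref{as:g} hold, and put $\kappa=\eta L/\rho^2$.

(i) If $M_f\le\frac1{32}$ and $\eta L\le\min\{\frac{\rho^2}8,\frac\lambda4\}$, then
\begin{align}
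\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\av x^t)\|^2
&\le\frac{4\Delta}{\eta T}+\frac{2\hat G^0}{\lambda n^2T}+\frac{24\kappa^2\rho\,\Xi_v^0}{nT}\nonumber\\
&\quad+\Big(\frac{2\lambda}n+192\kappa^2\Big)\sigma^2\nonumber\\
&\quad+32M_f\zeta^2+16\sigma_f^2 .\label{eq:new}
\end{align}

(ii) In particular, if $M_f\le\frac1{256}$, $\lambda\le\frac{\rho}{4\sqrt n}$, and $\eta\le\min\{\frac1L,\frac{\rho\lambda}{8L},\frac{\lambda}{16L(1+M_f)}\}$, then
\begin{align}
&\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\av x^t)\|^2
\le\frac{4\Phi^0}{\eta T}+64M_f\Big(1+\frac{9\lambda^2n}{4\rho^2}\Big)\zeta^2\nonumber\\
&\qquad+\frac{8\lambda}n\Big(1+\frac{3\lambda n^2}{2\rho^2}+\frac{3\lambda^2n^2}{2\rho^2}\Big)\sigma^2\nonumber\\
&\qquad+16\Big(1+\frac{9\lambda^2n}{4\rho^2}\Big)\sigma_f^2,\label{eq:old}
\end{align}
where
\begin{equation}\label{eq:Phi}
\Phi^0=\Delta+\frac\eta\rho\,\Xi_v^0+\frac{2\eta}{\lambda n^2}\,\hat G^0+\frac{3\eta\lambda}{\rho^2}\,\mathcal G^0 .
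\end{equation}
\end{theorem}
\noindent\textit{Proof:} See Appendix D.

The number \eqref{eq:Phi} is the initial value of the Lyapunov function in \cite[App.~H]{xu}, whose consensus term vanishes at $t=0$. It appears here only to state the original bound.

\begin{remark}
The local momentum error enters \cite{xu,huang,islamov} through the identity $\delta\mb M^t=\lambda(\mb G^t-\mb M^{t-1})$, which puts a factor $\lambda^2$ on the noise fed to the tracker. Lemma~\ref{lem:consensus} gives up this factor. It matters for sharp transient times, as in \cite{huang}, but it is not needed for \eqref{eq:old}. The noise reaches the effective bias multiplied by $\kappa^2$, and the step size in (ii) already ensures $\kappa^2\le\lambda^2/(64\rho^2)$.
\end{remark}

\begin{corollary}[Linear Speedup]\label{cor:rate}
Let Assumptions \ref{as:f}--\ref{as:g} hold with $M_f=0$. If $T\ge n/\rho^4$, $\lambda=\sqrt{n/T}$, and $\eta=\lambda/(16L)$, then
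\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\av x^t)\|^2
&\le\frac{64L\Delta+4\sigma^2}{\sqrt{nT}}+\frac{n\sigma^2}{\rho^4T}\\
&\quad+\frac{\Xi_v^0}{\rho^3T^2}+18\sigma_f^2 .
\end{align*}
\end{corollary}
\noindent\textit{Proof:} See Appendix E.

Corollary~1 of \cite{xu} uses the same $\lambda$ and $\eta$ under the conditions of (ii). For this choice those conditions require $\rho\ge1/2$ and $T\ge16n^2/\rho^2$, which imply $T\ge n/\rho^4$. That result is therefore also recovered.

\section{Conclusion}
The convergence theorem for Biased-DMT follows from a centralized descent bound and a consensus bound in which momentum plays no role. The two are joined through the mean square of the effective bias. This argument needs no Lyapunov function, and it shows that the momentum parameter need not be restricted by the size or the spectral gap of the network.

\section*{Appendix}
\setcounter{subsection}{0}

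\subsection{Proof of Lemma \ref{lem:filter}}
We have $\|\mb Z^{t-1}\mb A+\mb U^t\|_F\le(1-a)\|\mb Z^{t-1}\|_F+a\|\mb U^t/a\|_F$. The square is convex, and the cross term with $\mb R^t$ has mean zero. Therefore
\[
\E\|\mb Z^t\|_F^2\le(1-a)\E\|\mb Z^{t-1}\|_F^2+\tfrac1a\E\|\mb U^t\|_F^2+\E\|\mb R^t\|_F^2 .
\]
Sum over $1\le t\le T-1$, add $\E\|\mb Z^0\|_F^2$, and divide by $kT$:
\[
\cS(\mb Z)\le\frac{\E\|\mb Z^0\|_F^2}{kT}+(1-a)\cS(\mb Z)+\frac{\cS(\mb U)}a+\cS(\mb R).
\]
Solving for $\cS(\mb Z)$ gives the claim. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:consensus}}
Assumption~\ref{as:W} gives $\mb W(\mb I-\mb J)=(\mb I-\mb J)(\mb W-\mb J)$. Multiply \eqref{eq:X} and \eqref{eq:V} on the right by $\mb I-\mb J$, and take increments in \eqref{eq:M}. For $t\ge1$,
\begin{align*}
\mb X_\perp^t&=\mb X_\perp^{t-1}(\mb W-\mb J)-\eta\mb V_\perp^{t-1},\\
\mb V_\perp^t&=\mb V_\perp^{t-1}(\mb W-\mb J)+(\delta\mb M^t)_\perp,\\
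\delta\mb M^t&=(1-\lambda)\,\delta\mb M^{t-1}+\lambda\,\delta\mb G^t .
\end{align*}
The last identity holds at $t=1$ because $\mb M^0=\mb G^0$. Apply Lemma~\ref{lem:filter} to the three lines, with $\mb R=\mb 0$ and $a=\rho,\rho,\lambda$. Since $\mb X_\perp^0=\delta\mb M^0=\mb 0$, we obtain
\begin{gather*}
\cS(\mb X_\perp)\le\frac{\eta^2}{\rho^2}\cS(\mb V_\perp),\qquad
\cS(\mb V_\perp)\le\frac{\Xi_v^0}{\rho nT}+\frac{\cS(\delta\mb M)}{\rho^2},\\
\cS(\delta\mb M)\le\cS(\delta\mb G).
\end{gather*}
Chaining these bounds gives the claim. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:descent}}
Let $\mb e^t=\av m^t-\av h^t$, so that $2\langle\av h^t,\av m^t\rangle=\|\av h^t\|^2+\|\av m^t\|^2-\|\mb e^t\|^2$. By \eqref{eq:drift} and the smoothness of $F$,
\begin{align*}
&F(\av x^{t+1})-F(\av x^t)\le-\eta\langle\av h^t,\av m^t\rangle+\tfrac12L\eta^2\|\av m^t\|^2\\
&\qquad=-\tfrac\eta2\big(\|\av h^t\|^2+(1-\eta L)\|\av m^t\|^2-\|\mb e^t\|^2\big).
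\end{align*}
Summing over $0\le t\le T-1$ and taking expectations gives
\begin{equation}\label{eq:tele}
\cS(\av h)+(1-\eta L)\cS(\av m)\le\frac{2\Delta}{\eta T}+\cS(\mb e).
\end{equation}
By \eqref{eq:M} and \eqref{eq:split}, for $t\ge1$,
\[
\mb e^t=(1-\lambda)\mb e^{t-1}+\big[\lambda\av b^t-(1-\lambda)\delta\av h^t\big]+\lambda\bar{\bxi}^t .
\]
Both $\mb e^{t-1}$ and the bracket are $\mathcal F_t$-measurable, and $\E[\bar{\bxi}^t\mid\mathcal F_t]=\mb 0$. Lemma~\ref{lem:filter} with $a=\lambda$, followed by \eqref{eq:noise} and \eqref{eq:drift}, yields
\[
\cS(\mb e)\le\frac{\hat G^0}{\lambda n^2T}+2\cS(\mb B)+\frac{2\eta^2L^2}{\lambda^2}\cS(\av m)+\frac{\lambda\sigma^2}n .
\]
Insert this in \eqref{eq:tele} and use $\eta L+2\eta^2L^2/\lambda^2\le\frac14+\frac18<\frac12$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}
\textbf{Part (i).} Add and subtract $\nabla f_i(\mb x_i^t)$ in $\mb b_i^t$. Assumptions \ref{as:f} and \ref{as:g} give
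\begin{align*}
\|\mb b_i^t\|^2&\le2L^2\|\mb x_i^t-\av x^t\|^2+2M_f\|\nabla f_i(\mb x_i^t)\|^2+2\sigma_f^2\\
&\le(2+4M_f)L^2\|\mb x_i^t-\av x^t\|^2+4M_f\|\mb h_i^t\|^2+2\sigma_f^2 .
\end{align*}
Average over $i$ and $t$. Since $2+4M_f\le3$ and $\cS(\mb H_\perp)\le\zeta^2$,
\begin{equation}\label{eq:B}
\cS(\mb B)\le3L^2\cS(\mb X_\perp)+4M_f\big(\cS(\av h)+\zeta^2\big)+2\sigma_f^2 .
\end{equation}
Next, \eqref{eq:noise}, \eqref{eq:drift}, and $\eta L\le1$ give
\begin{align}
\cS(\delta\mb G)&\le2\cS(\delta\mb H)+8\cS(\mb B+\mb N)\nonumber\\
&\le2\cS(\av m)+8\cS(\mb B)+8\sigma^2 .\label{eq:dG}
\end{align}
Substitute Lemma~\ref{lem:consensus} and then \eqref{eq:dG} into \eqref{eq:B}. The term $\cS(\mb B)$ reappears on the right with coefficient $24\kappa^2$, which is below $\frac12$ because $\kappa\le\frac18$. Moving it to the left gives
\begin{align*}
\cS(\mb B)&\le6\kappa^2\Big(\frac{\rho\,\Xi_v^0}{nT}+2\cS(\av m)+8\sigma^2\Big)\\
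&\quad+8M_f\big(\cS(\av h)+\zeta^2\big)+4\sigma_f^2 .
\end{align*}
Insert this in \eqref{eq:descent}. On the right, $\cS(\av m)$ has coefficient $24\kappa^2\le\frac12$ and $\cS(\av h)$ has coefficient $16M_f\le\frac12$. Moving both to the left leaves
\begin{align*}
\tfrac12\cS(\av h)&\le\frac{2\Delta}{\eta T}+\frac{\hat G^0}{\lambda n^2T}+\frac{12\kappa^2\rho\,\Xi_v^0}{nT}\\
&\quad+\Big(\frac\lambda n+96\kappa^2\Big)\sigma^2+16M_f\zeta^2+8\sigma_f^2,
\end{align*}
which is \eqref{eq:new}.

\textbf{Part (ii).} The conditions give $\eta L\le\lambda/16$ and $\kappa\le\lambda/(8\rho)\le1/32$, so (i) applies. Since $24\kappa^2\rho/n\le4/\rho$, the first three terms of \eqref{eq:new} sum to at most $4\Phi^0/(\eta T)$. The coefficient of $\sigma^2$ in \eqref{eq:new} is at most $2\lambda/n+3\lambda^2/\rho^2$, while in \eqref{eq:old} it is at least $8\lambda/n+12\lambda^2n/\rho^2$. The last two terms of \eqref{eq:new} are also no larger than their counterparts in \eqref{eq:old}. \hfill$\square$

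\subsection{Proof of Corollary \ref{cor:rate}}
Here $\lambda\le\rho^2\le1$ and $\eta L=\lambda/16$, so Theorem~\ref{thm:main}(i) applies with $\kappa^2=n/(256\rho^4T)$. The agents start at a common point and $M_f=0$, so $\|\mb b_i^0\|^2\le\sigma_f^2$. Hence
\[
\hat G^0/n^2=\E\|\av b^0+\bar{\bxi}^0\|^2\le\sigma_f^2+\sigma^2/n .
\]
Substituting these values and $\lambda T=\sqrt{nT}\ge1$ into \eqref{eq:new} gives the claim. \hfill$\square$

\end{document}
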